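\documentclass{article}

\usepackage{fullpage}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\CF}{{\mathcal F}}
\newcommand{\CA}{{\mathcal A}}
\newcommand{\mex}{{\rm mex}}
\newcommand{\nim}{{\rm nim}}
\newcommand{\mw}{{\rm mw}}
\newcommand{\nd}{{\rm nd}}
\newcommand{\Opt}{{\rm Opt}}
\newcommand{\val}{{\rm val}}
\newcommand{\slot}{{\rm slot}}
\newcommand{\home}{{\rm home}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{On Time-Space Tradeoffs for Node Kayles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Node Kayles, two players take turns enlarging an independent set of a graph, and the player who makes it maximal wins.
The known single-exponential algorithms for finding the winner all store an exponentially large table of positions.
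We study the cost of shrinking this table.
Let $p$ be the number $n$ of vertices, the vertex cover number, the modular-width, or the neighborhood diversity.
For every $r \ge 2$, we solve the problem in $r^{O(p)}n^{O(1)}$ time and $2^{p/r}n^{O(1)}$ space, and we give two kinds of matching lower bounds.
The first is conditional and applies to all algorithms. In particular, an $n^{o(n)}$-time polynomial-space algorithm would simulate nondeterministic space $N$ in $2^{o(N^2)}$ time and polynomial space, improving on the running time in Savitch's theorem.
The second is unconditional and applies to solvers based on the mex rule, nim-sums, and graph isomorphism. With $M$ table entries, where $n^4 \le M \le 2^{n/2}$, the best such solver takes $(n/\log M)^{\Theta(n)}$ steps in the worst case.
We also show that a polynomial-space algorithm that is single-exponential in the vertex cover number would solve 3-SAT instances of size $N$, given with a tree decomposition of width $w$, in $N^{O(1 + w/\log\log N)}$ time and polynomial space.
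\end{abstract}

%=====================================================
\section{Introduction}\label{sec:intro}
{\em Node Kayles} is played by two players on an undirected graph.
A move deletes a vertex together with all its neighbors, and a player who faces the empty graph loses.
Schaefer~\cite{Sch78} proved that it is PSPACE-complete to decide whether the first player wins. We call this decision problem {\sc Node Kayles}.
The edge version of the game was recently shown to be PSPACE-complete as well~\cite{Bon26}.

Most algorithmic work on {\sc Node Kayles} analyzes one procedure, which computes the nimber of every connected position that can arise and records it in a table.
Bodlaender and Kratsch~\cite{BK02} obtained polynomial time in this way for bounded asteroidal number.
Bodlaender, Kratsch, and Timmer~\cite{BKT15} called these positions {\em K-sets} and obtained $O(1.6031^n)$ time on $n$-vertex graphs.
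Kobayashi~\cite{Kob20} showed that the same procedure runs in $3^{\tau(G)}n^{O(1)}$ time and in $1.6031^{\mw(G)}n^{O(1)}$ time, where $\tau(G)$ is the vertex cover number and $\mw(G)$ is the modular-width.

In each of these results, the table is about as large as the running time.
Without a table, a search of the game tree takes $n^{O(n)}$ time, and Bodlaender et al.~\cite{BKT15} asked whether $2^n n^{O(1)}$ time can be achieved in polynomial space.
There are reasons to expect at least $2^{O(n)}$.
Dynamic programming over subsets for Hamiltonian paths and for many vertex ordering problems can be replaced by divide and conquer, which takes about $4^n$ time and polynomial space~\cite{GS87,BFKKT12}.
Moreover, many NP-hard problems have single-exponential polynomial-space algorithms parameterized by treedepth, and hence by vertex cover number~\cite{PW18}.

In this paper, we give evidence that {\sc Node Kayles} behaves differently and that the exponent $n \log n$ of the game tree search is of the right order.
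Let $p$ be any of $n$, $\tau(G)$, $\mw(G)$, and the neighborhood diversity $\nd(G)$.
We first show that $2^{p/r}n^{O(1)}$ space suffices for $r^{O(p)}n^{O(1)}$ time, for every $r \ge 2$ (Theorem~\ref{thm:ub}).
Our main results are the following three lower bounds.

The first concerns Savitch's theorem~\cite{Sav70}, which simulates nondeterministic space $N$ in polynomial space and $2^{O(N^2)}$ time.
To our knowledge, no simulation in polynomial space has an exponent of smaller order. The tradeoff of Barnes et al.~\cite{BBRS98} does not provide one, and the corresponding bound for directed reachability is tight in a restricted model~\cite{EPA99}.
We prove that a polynomial-space algorithm for {\sc Node Kayles} with running time $p^{o(p)}n^{O(1)}$ would give such a simulation in $2^{o(N^2)}$ time (Corollary~\ref{cor:savitch}).
Unless this is possible, the question of Bodlaender et al.\ has a negative answer, even if $2^n$ is relaxed to $n^{o(n)}$.
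Corollary~\ref{cor:tradeoff} extends this to larger space bounds.

The second concerns satisfiability of formulas of size $N$ with a tree decomposition of width $w$.
Allender et al.~\cite{ACLPT14} solved this problem in $2^{O(w\log N)}$ time and polynomial space, and conjectured that the factor $\log N$ is unavoidable; see also Pilipczuk and Wrochna~\cite{PW18}.
We prove that a polynomial-space counterpart of Kobayashi's $3^{\tau(G)}$ bound, with any constant base, would reduce this factor to $\log N/\log\log N$ for 3-SAT.
A $2^{O(n)}$-time polynomial-space algorithm would do so for all $w \ge \sqrt{N}\log N$ (Corollary~\ref{cor:tw}).

The third needs no assumption, but restricts the algorithm.
Consider solvers that deduce nimbers by the mex rule and nim-sums, identify isomorphic positions, and hold at most $M$ facts at a time, where $n^4 \le M \le 2^{n/2}$.
With the best possible move ordering and table replacement, their worst-case number of steps is $(n/\log M)^{\Theta(n)}$ (Theorem~\ref{thm:solver}).

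The difficulty in the first two results is that a deleted vertex never returns.
A reduction in the style of Schaefer~\cite{Sch78} spends new vertices on every bit chosen by the players, and so cannot give a bound beyond $2^{\Omega(n)}$.
We treat the vertices as a {\em write-once memory} and rewrite it with a code of the kind introduced by Rivest and Shamir~\cite{RS82}.
In this way, $O(kt/\log t)$ vertices hold $t$ successive messages of $k$ bits each.
To make the players follow the code, we prove that Node Kayles simulates any game of adding elements to a set, with a number of vertices linear in the size of a circuit describing its rules (Theorem~\ref{thm:sim}).

%=====================================================
\section{Preliminaries}\label{sec:preli}
Graphs are simple and undirected unless stated otherwise, algorithms are deterministic, and logarithms have base two.
We write $[d] = \{1, \ldots, d\}$.
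For a graph $G = (V, E)$, we use $N(v)$ and $N[v]$ for open and closed neighborhoods, and we let $N[X] = \bigcup_{v \in X} N[v]$ and $G - X = G[V \setminus X]$.
A {\em cluster graph} is a disjoint union of cliques.

A {\em module} is a set of vertices that all have the same neighbors outside the set.
A graph has {\em modular-width} at most $p$ if it is a single vertex or can be partitioned into at most $p$ smaller modules, each inducing a graph of modular-width at most $p$.
An optimal decomposition can be found in polynomial time~\cite{MS94}.
The {\em neighborhood diversity} is the least size of a partition into modules that are cliques or independent sets. Thus $\mw(G) \le \max(2, \nd(G))$.
In resource bounds, we take every parameter to be at least two.

\subsection{Sprague-Grundy Theory}
A position is {\em winning} if the player to move has a winning strategy, and {\em losing} otherwise.
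A move {\em wins} if it leads to a losing position, and {\em loses} otherwise.
Let $\Opt(G) = \{\nim(G - N[v]) : v \in V\}$ and $\nim(G) = \mex(\Opt(G))$, where $\mex$ gives the least non-negative integer missing from a set.

\begin{theorem}[\cite{Con76}]\label{thm:sg}
A graph $G$ is losing if and only if $\nim(G) = 0$.
The nimber of a disjoint union of $G_1$ and $G_2$ is the bitwise exclusive or $\nim(G_1) \oplus \nim(G_2)$.
\end{theorem}

In particular, a cluster graph is losing if and only if it has an even number of components.

\begin{lemma}\label{lem:path}
Let $Z$ be a module of $H$ that induces a path on three vertices. If $H - N[Z]$ is a cluster graph, then some move in $Z$ wins.
\end{lemma}
\begin{proof}
Playing the center leaves $H - N[Z]$. Playing an end leaves this graph and one more isolated vertex. One of the two results has an even number of components.
\end{proof}

\subsection{Circuits and Subset Games}
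Our circuits have NOT gates and AND and OR gates of unbounded fan-in. We count gates and not wires.
Where we say so, a circuit may also contain one {\em lookup}. This is a group of gates that all read the same $s$ other gates and compute arbitrary functions of them.
Their truth tables, of length $2^s$ each, are part of the description of the circuit.

\begin{definition}
Let $B$ be a finite set and let $\CF \subseteq 2^B$ contain the empty set.
In the {\em subset game} on $\CF$, the players start from $S = \emptyset$ and alternately add one new element to $S$, subject to $S \in \CF$. A player who cannot move loses.
\end{definition}

A circuit {\em defines} $\CF$ if it accepts exactly the characteristic vectors of the members of $\CF$.

%=====================================================
\section{Dynamic Programming with a Small Table}\label{sec:ub}
We begin with the upper bound.

\begin{theorem}\label{thm:ub}
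Let $p$ be one of $n$, $\tau(G)$, $\mw(G)$, and $\nd(G)$.
Given $G$ and $r \ge 2$, one can compute $\nim(G)$ in $r^{O(p)}n^{O(1)}$ time and $2^{p/r}n^{O(1)}$ space.
\end{theorem}

For $r = p$, this gives $p^{O(p)}n^{O(1)}$ time and polynomial space.
All four cases follow from one lemma.

\begin{lemma}\label{lem:table}
Let $p \le 2n$ and $\varphi: 2^{[p]} \to \{0, \ldots, n\}$. Suppose that $\varphi(S)$ can be computed in $n^{O(1)}$ time with queries to $\varphi$ on proper supersets of $S$.
Then any value of $\varphi$ can be computed in $r^{O(p)}n^{O(1)}$ time and $2^{p/r}n^{O(1)}$ space.
\end{lemma}
\begin{proof}
Let $\beta = p/(9r^2)$.
A call on $S$ fills a table with $\varphi(S')$ for all $S' \supseteq S$ with $|S' \setminus S| \le \beta$, in order of decreasing size.
Queries that fall outside the table are answered by recursive calls. These answers are kept until the current entry is complete, so that one entry causes at most one call on each set.
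The table is discarded when the call on $S$ returns.

The number of entries of a table is at most
\[
\sum_{i \le \beta} \binom{p}{i} \le (ep/\beta)^{\beta} = (9er^2)^{p/(9r^2)} =: \mu,
\]
and $\mu \le 2^{p/r}$ since $\log(9er^2) \le 9r$.
Each recursive call adds more than $\beta$ elements, so the depth is at most $\min(p, 9r^2)$. This gives the space bound.

A call at depth $j$ determines a chain $S \subset S_1 \subset \cdots \subset S_j$ of arguments.
There are at most $(j+1)^p$ such chains, and each belongs to at most $\mu^j \le (9er^2)^p$ calls.
Hence there are $r^{O(p)}$ calls, each taking $\mu n^{O(1)}$ time apart from recursion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
For $p = n$, take $\varphi(S) = \nim(G - S)$.
For the other parameters, we adapt the descriptions of positions in~\cite{Kob20}.

A minimum vertex cover $C$ can be found by branching in $2^{\tau(G)}n^{O(1)}$ time and polynomial space.
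For $D, Y \subseteq C$, let
\[
U(D, Y) = (C \setminus D) \cup \{v \in V \setminus C : N(v) \cap Y = \emptyset,\ N(v) \not\subseteq D\}
\]
and $\varphi(D, Y) = \nim(G[U(D, Y)])$.
For $v \in U(D, Y)$, put $D' = D \cup (N[v] \cap C)$ and $Y' = Y \cup (\{v\} \cap C)$.
Then $D' \ne D$, and playing $v$ leaves $G[U(D', Y')]$ together with some isolated vertices.
Likewise, $G$ consists of $G[U(\emptyset, \emptyset)]$ and isolated vertices.
By Theorem~\ref{thm:sg}, we can apply Lemma~\ref{lem:table} to two copies of $C$, with $2r$ in place of $r$.

For modular-width, we compute $\Opt(G')$ for every graph $G'$ of the decomposition, from the bottom up.
Let $V_1, \ldots, V_{p'}$ be the modules of $G'$, and let $H$ be the graph on $[p']$ that records which modules are adjacent.
Let $\varphi(S)$ be the nimber of the subgraph induced by $\bigcup_{i \notin S} V_i$.
A move in $V_i$ deletes the adjacent modules and thus separates the rest of $V_i$ from all other remaining vertices. Therefore
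\[
\varphi(S) = \mex(\{\varphi(S \cup N_H[i]) \oplus h : i \notin S,\ h \in \Opt(G[V_i])\}).
\]
For $S = \emptyset$, the set in this formula is $\Opt(G')$, and Lemma~\ref{lem:table} computes it.
The case of neighborhood diversity follows from $\mw(G) \le \max(2, \nd(G))$.
\end{proof}

%=====================================================
\section{Subset Games and Node Kayles}\label{sec:sim}
Node Kayles is the subset game on the independent sets of a graph, and this family is defined by a circuit with $O(n)$ gates.
This section proves a converse.

\begin{theorem}\label{thm:sim}
Let $\CF \subseteq 2^B$ contain $\emptyset$ and be defined by a circuit with $m$ gates, possibly with a lookup.
In polynomial time, one can construct a graph $G$ that is winning if and only if the first player wins the subset game on $\CF$.
All but $O(|B| + m)$ vertices of $G$ lie in an independent set $R$, which is empty if there is no lookup.
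\end{theorem}

The elements of $B$ will be pairwise non-adjacent vertices of $G$.
Instead of playing one of them, a player may challenge the current set $S$.
The opponent must then write down the values of all gates, and the challenger tries to point out an error.
As in~\cite{Sch78}, a move made out of order is punished at once. We need to achieve this with linearly many vertices, none of which can be deleted by moves in $B$.

\subsection{Construction}
At the cost of $O(|B| + m)$ gates, we put the circuit into the following {\em normal form}.
Its {\em nodes} are the elements of $B$ and the gates $g_1, \ldots, g_m$.
On input $S$, a node $b \in B$ has value $1$ if and only if $b \notin S$.
All gates outside the lookup are NOR gates, and the output is the NOR gate $g_m$.

A {\em labeling} assigns a bit to every gate.
Suppose that there is a lookup, and order its gates.
For every assignment to the $s$ gates that it reads and every index $j$, we define an {\em error pattern}. This is the partial labeling that consists of this assignment, the resulting values of the first $j - 1$ gates of the lookup, and the wrong value for the $j$th.
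A labeling extends exactly one error pattern if it is inconsistent at the lookup, and none otherwise.

The vertex set of $G$ consists of $B$, the {\em layers}, and the {\em guards}.
Every vertex outside $B$ has a {\em time} in $\{0, \ldots, 2m+2\}$.
The vertices of layer $X_j$ have time $j$, where
\begin{gather*}
X_0 = \{c_0, c_1\}, \qquad X_{2i-1} = \{x_i^0, x_i^1\} \ \ (1 \le i \le m), \qquad X_{2i} = \{y_i\} \ \ (1 \le i < m),\\
X_{2m} = Q = \{q_i^0, q_i^1 : g_i \text{ is a NOR gate}\}, \qquad X_{2m+1} = \{u\}, \qquad X_{2m+2} = \emptyset.
\end{gather*}
Every vertex outside $B$ will also belong to one of ten {\em classes} $A, Q, R, Y_1, \ldots, Y_7$.
A {\em triple} consists of three vertices, a center and two ends. The guards are as follows.
\begin{itemize}
\item For every time $j$ and every class $K$, there is a {\em lock} of time $j$, made of two triples $Z_{j,K}$ and $Z^*_{j,K}$.
\item For every time $j \ge 1$, there is a {\em parity triple} $T_j$ of time $j$.
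\item For every node $h$ and $a \in \{0, 1\}$, there is a {\em witness triple} $W_h^a$ of time $2m + 1 + a$.
\item For every error pattern $\pi$, there are three {\em lookup guards} $e_\pi, e'_\pi, f_\pi$ of time $2m$.
\end{itemize}
The class $R$ consists of the lookup guards, and $A$ consists of the layer vertices outside $Q$.
We distribute the vertices of the triples over $Y_1, \ldots, Y_7$ so that the vertices of each triple lie in different classes, and the six vertices of $Z_{j,K} \cup Z^*_{j,K}$ lie in six different classes other than $K$.

The edges are exactly the following.
\begin{itemize}
\item[E1] Each layer is a clique.
\item[E2] A guard of time $j$ is adjacent to every other vertex of time at least $j$, with four exceptions. There is no edge between the two ends of a triple, between $Z_{j,K}$ and $Z^*_{j,K}$, between $Z_{j,K}$ and a vertex of class $K$ whose time exceeds $j$, or between two lookup guards.
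\item[E3] The vertex $c_0$ is adjacent to the center of every $T_j$ and to all $e_\pi$ and $e'_\pi$. The vertex $c_1$ is adjacent to the ends of every $T_j$ and to all $f_\pi$.
\item[E4] The vertex $q_i^a$ is adjacent to $x_i^{1-a}$, and $q_i^0$ is adjacent to $u$.
\item[E5] The vertices of $W_h^a$ are adjacent to $h$ if $h \in B$, and to $x_i^0$ if $h = g_i$. They are also adjacent to all of $Q$, except for the vertices $q_{i'}^a$ such that $g_{i'}$ reads $h$.
\item[E6] The vertices $e_\pi, e'_\pi, f_\pi$ are adjacent to $x_i^{1-a}$ whenever $\pi$ assigns $a$ to $g_i$.
\end{itemize}
Finally, we delete $x_m^0$.

There are $O(|B| + m)$ vertices outside the independent set $R$.
The classes $A$ and $R$ induce cluster graphs and have no neighbors in $B$.
The class $Q$ is a clique. So is each $Y_i$, because the first three exceptions in E2 concern vertices of different classes.

\subsection{Correctness}
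A {\em regular position of time $j$} is a graph
\[
G - N[S \cup \{v_0, \ldots, v_{j-1}\}],
\]
where $S \subseteq B$ and the vertices $v_i \in X_i$ are pairwise non-adjacent.
It contains no vertex of time less than $j$. It contains all of $B \setminus S$ and all locks of time $j$, and each witness triple of time $j$ is entirely present or entirely absent.
The lock triples and the present witness triples of time $j$ are modules of the position and induce paths.
We write $G_S = G - N[S]$ for the regular positions of time $0$.

\begin{lemma}\label{lem:lock}
In a regular position of time $j$, every move in a lock of time $j$ loses, and so does every move on a vertex of time greater than $j$.
\end{lemma}
\begin{proof}
Let $v$ be the move. In each case, we give a triple to which the opponent can apply Lemma~\ref{lem:path}.

Suppose that $v$ lies in one of $Z_{j,K}$ and $Z^*_{j,K}$. Then the other triple survives.
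Deleting its closed neighborhood as well leaves $B \setminus S$ and at most one end of the triple of $v$. This is an independent set.

Suppose that $v$ has time greater than $j$ and class $K$.
Then $v$ deletes $Z^*_{j,K}$, and $Z_{j,K}$ survives.
Deleting $N[Z_{j,K}]$ as well leaves a subset of $B \cup K$.
If $K$ is $A$ or $R$, this subset induces a cluster graph.
Otherwise $K$ is a clique and has been deleted by $v$, so that only vertices of $B$ are left.
\end{proof}

A regular position of time $j \ge 1$ with $v_0 = c_a$ is {\em balanced} if $|B \setminus S| \equiv a \pmod 2$.

\begin{lemma}\label{lem:balanced}
Consider a regular position of time $j \ge 1$. If it is not balanced, it is winning.
If it is balanced, then it is winning if and only if it contains a witness triple of time $j$, a lookup guard of time $j$, or a winning move in $X_j$.
\end{lemma}
\begin{proof}
Let $v_0 = c_a$. By E3, the position contains just the two ends of $T_j$ if $a = 0$, and just its center if $a = 1$.
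Thus a move in $T_j$ leaves an independent set of size $|B \setminus S| + 1 - a$, and it wins if and only if the position is not balanced.

Suppose now that the position is balanced.
A move in $B$ leads to a regular position that is not balanced, and hence loses.
By Lemma~\ref{lem:lock}, only the moves listed in the statement can win.

If a witness triple of time $j$ is present, deleting its closed neighborhood leaves a subset of $B$, and Lemma~\ref{lem:path} applies.
Suppose that $j = 2m$ and that a lookup guard is present.
The moves $x_i^{a_i}$ made so far give each gate $g_i$ a label $a_i$. By E6, this labeling extends the error pattern $\pi$ of the guard, so $\pi$ is unique.
If $a = 0$, the only lookup guard present is $f_\pi$. If $a = 1$, they are $e_\pi$ and $e'_\pi$.
Playing one of them leaves an independent set of even size $|B \setminus S| + a$, and wins.
\end{proof}

\begin{lemma}\label{lem:challenge}
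A balanced regular position of time $1$ is winning if and only if $S \in \CF$.
\end{lemma}
\begin{proof}
Call the player to move the defender, and the other player the challenger.
A move in $X_j$ takes a balanced regular position of time $j$ to one of time $j+1$, so Lemma~\ref{lem:balanced} applies throughout.
At times $1, \ldots, 2m-1$, the defender chooses an arbitrary labeling in which $g_m$ has label $1$, while the challenger plays the vertices $y_i$.
At time $2m$, the challenger wins if the labeling is inconsistent at the lookup.
Otherwise, the challenger chooses a NOR gate $g_i$ and plays $q_i^a$, where $a$ is the label of $g_i$ by E4.

Call a node {\em marked} if it is a gate with label $1$ or an element of $B \setminus S$.
By E5, the witness triples now present are the triples $W_h^a$ such that $h$ is marked and $g_i$ reads $h$.
If $a = 0$, then $u$ has been deleted, and the defender wins at time $2m+1$ if and only if there is such a node $h$.
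If $a = 1$, the defender has to play $u$, which is not adjacent to any $W_h^1$. Then the challenger wins at time $2m+2$ if and only if there is such a node $h$.
In both cases, the challenger wins exactly when the labeling is inconsistent at $g_i$.

The only labeling that is consistent everywhere is the evaluation of the circuit on $S$.
The defender can choose it if and only if the output is $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
By Lemma~\ref{lem:lock}, a winning move of $G_S$ lies in $\{c_0, c_1\} \cup B$.
Exactly one of $c_0$ and $c_1$ leads to a balanced position.
By Lemmas~\ref{lem:balanced} and~\ref{lem:challenge}, one of these two moves wins if and only if $S \notin \CF$.
In particular, $G_S$ is winning for all $S \notin \CF$. Hence, for $S \in \CF$,
\begin{equation}\label{eq:moves}
\text{the winning moves of $G_S$ are the $b \in B \setminus S$ such that $S \cup \{b\} \in \CF$ and $G_{S \cup \{b\}}$ is losing.}
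\end{equation}
By induction on $|B \setminus S|$, the graph $G_S$ has the same outcome as the position $S \in \CF$ of the subset game. The theorem is the case $S = \emptyset$.
\end{proof}

%=====================================================
\section{Write-Once Memory and Conditional Lower Bounds}\label{sec:wom}
In a subset game, an added element stays forever. We now simulate games in which the whole state may be overwritten in every round.

\begin{definition}
A {\em rewriting game} is given by integers $t \ge 2$ and $k \ge \log t$ and a circuit $E$.
Let $x_0 = 0^k$. In round $i = 1, \ldots, t$, the player to move chooses $x_i \in \{0,1\}^k$ with $E(i, x_{i-1}, x_i) = 1$, where $i$ is written in binary.
The players alternate, no move is possible after round $t$, and a player who cannot move loses.
\end{definition}

A play consists of $kt$ bits, but only the last two states are needed at any moment.
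This saves a factor of $\log t$. The code in the next proof is a variant of the linear code of Rivest and Shamir~\cite{RS82}.

\begin{lemma}\label{lem:wom}
Consider a rewriting game whose circuit $E$ has $m$ gates, possibly with a lookup.
In time polynomial in $k$, $t$, and the length of $E$, one can construct a subset game with the same winner that has $O(kt/\log t)$ elements and is defined by a circuit with $m + O(kt/\log t)$ gates. This circuit has no lookup other than that of $E$.
\end{lemma}
\begin{proof}
Let $\ell = \lceil \log (2t) \rceil$ and $d = \lceil k/\ell \rceil$.
The set $B$ is a disjoint union of {\em banks}.
For $a \in \{0,1\}$ and $j \in [d]$, there are two banks $B_{a,j}$ and $B'_{a,j}$, each a copy of $\mathbb F_2^\ell$.
There is also an {\em idle bank} with $t(2d-1)$ elements.
Thus $|B| = O(dt) = O(kt/\log t)$.

For $S \subseteq B$, take the sum in $\mathbb F_2^\ell$ of the elements of $S$ in $B_{a,j} \cup B'_{a,j}$, and concatenate these sums over $j \in [d]$.
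Let $\val_a(S)$ be the first $k$ bits of the result. We read the index $a$ modulo two.

The {\em schedule} is a list of $t(4d-1)$ banks, divided into $t$ blocks.
Block $i$ lists the $2d$ banks with $a \equiv i \pmod 2$, with the idle bank between any two consecutive ones.
A set $S$ is {\em on schedule} if $|S| \le t(4d-1)$ and, for every bank, the number of its elements in $S$ equals the number of its occurrences among the first $|S|$ entries.
Let $\CF$ consist of the sets $S$ that are on schedule and satisfy
\begin{equation}\label{eq:check}
E(i, \val_{i-1}(S), \val_i(S)) = 1 \quad \text{if } |S| = i(4d-1) \text{ for some } i \in [t].
\end{equation}

In the subset game on $\CF$, the players must use the banks in the order of the schedule.
Since blocks have odd length, all non-idle moves of block $i$, including its last move, are made by the player who owns round $i$.
The opponent's idle moves are always possible and affect neither value.
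The value $\val_{i-1}$ does not change during block $i$.

We claim that the owner of block $i$ can give $\val_i$ any desired value.
Suppose that the $j$th sum has to change by $\delta \in \mathbb F_2^\ell$, and let $U$ and $U'$ be the sets of unused elements of $B_{a,j}$ and $B'_{a,j}$.
Fewer than $t \le 2^{\ell-1}$ elements of each bank have been used.
Hence $U$ and $U' + \delta$ intersect, and there are $z \in U$ and $z' \in U'$ with $z + z' = \delta$. This proves the claim.

Thus, if $\val_{i-1} = x_{i-1}$ at the start of block $i$, its owner can complete the block with $\val_i = x_i$ if and only if $E(i, x_{i-1}, x_i) = 1$, and loses if the block is not completed.
As $\val_0(\emptyset) = 0^k$, the two games have the same winner.

It remains to count gates.
The number of ones among $s$ bits can be computed in binary with $O(s)$ gates by a tree of adders. So $|S|$ and the counts in all banks take $O(|B|)$ gates.
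The sum in one bank takes $O(2^\ell)$ gates. Indeed, its last coordinate is the parity of one half of the characteristic vector, and adding the two halves modulo two reduces the other coordinates to the same problem in dimension $\ell - 1$.
For each $j \le t(4d-1) \le |B|$, one AND gate on the bits of $|S|$ and their negations tests whether $|S| = j$.
Any bit that depends only on $j$ is then a single OR gate.
This gives the prescribed counts, the index $i$, and whether \eqref{eq:check} applies, with $O(|B|)$ gates in total.
We compare the counts, order $\val_0$ and $\val_1$ according to the parity of $i$, and apply one copy of $E$. Apart from $E$, this takes $O(|B|)$ gates, as $k \le |B|$.
\end{proof}

\subsection{Savitch's Theorem}
An instance of {\sc Succinct Reachability} consists of a circuit $D$ with $2k$ inputs, which describes the arcs of a directed graph on $\{0,1\}^k$, two vertices $\sigma$ and $\rho$, and an integer $2 \le t \le k$.
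The question is whether there is a path of length at most $2^t$ from $\sigma$ to $\rho$.
Up to polynomial factors, breadth-first search uses $2^{O(k)}$ time and space, and Savitch's algorithm uses $2^{O(kt)}$ time and polynomial space.

\begin{theorem}\label{thm:reach}
{\sc Succinct Reachability} with a circuit of $m$ gates reduces in polynomial time to {\sc Node Kayles} on a graph with $O(kt/\log t + m)$ vertices.
\end{theorem}
\begin{proof}
We use the midpoint game of~\cite{Sav70,CKS81}, written as a rewriting game with $2t+1$ rounds.
A state is a triple $(x, y, z)$ of vertices.
In round $1$, the first player chooses $(\sigma, y, \rho)$ for any $y$.
In each even round, the second player replaces $(x, y, z)$ by $(x, 0^k, y)$ or by $(y, 0^k, z)$.
In rounds $3, 5, \ldots, 2t-1$, the first player rewrites the middle component.
In round $2t+1$, a move is allowed if and only if $x = z$ or $D(x, z) = 1$.

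The distance from $x$ to $z$ is at most $2^j$ if and only if, for some $y$, the distances from $x$ to $y$ and from $y$ to $z$ are at most $2^{j-1}$.
By induction, the first player wins exactly on yes-instances.
The rules take $O(k + m)$ gates. We apply Lemma~\ref{lem:wom} and then Theorem~\ref{thm:sim}.
\end{proof}

In the next two corollaries, $p$ is any one of $n$, $\tau(G)$, $\mw(G)$, and $\nd(G)$. Note that $p \le n$.

\begin{corollary}\label{cor:savitch}
If {\sc Node Kayles} can be solved in $p^{o(p)}n^{O(1)}$ time and polynomial space, then every language in ${\rm NSPACE}(N)$ can be decided in $2^{o(N^2)}$ time and polynomial space, where $N$ is the input length.
If the first running time is $2^{O(p)}n^{O(1)}$, then the second is $2^{O(N^2/\log N)}$.
\end{corollary}
\begin{proof}
Take a one-tape machine for the language that uses linear space and has a unique accepting configuration.
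Encode configurations by $k = \Theta(N)$ bits, with the state stored in the cell under the head.
For each of the constantly many nondeterministic choices, every cell of the next configuration depends on three cells of the current one. So the successor relation has a circuit with $O(k)$ gates.
Theorem~\ref{thm:reach} with $t = k$ gives a graph with at most $\nu = \Theta(N^2/\log N)$ vertices, and $\nu \log \nu = O(N^2)$.
\end{proof}

\begin{corollary}\label{cor:tradeoff}
Let $r$ be an unbounded function such that, for $x \ge 2$, we have $2 \le r(x) \le x$ and both $r(x)$ and $x/r(x)$ are non-decreasing.
Suppose that {\sc Node Kayles} can be solved in $r(p)^{o(p)}n^{O(1)}$ time and $2^{p/r(p)}n^{O(1)}$ space.
Then {\sc Succinct Reachability} with $O(k)$ gates and $t = \lfloor r(k) \rfloor$ can be solved in $2^{o(kt)}$ time and $2^{o(k)}$ space.
\end{corollary}
\begin{proof}
The graph of Theorem~\ref{thm:reach} has at most $\nu$ vertices for some $\nu \ge k$ with $\nu = O(kt/\log t)$.
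For the space, $p/r(p) \le \nu/r(\nu) \le \nu/t = o(k)$.
For the time, $r(p) \le r(\nu) \le r(k)\nu/k = O(t^2)$, so the exponent is $o(\nu \log t) = o(kt)$.
\end{proof}

\subsection{Satisfiability and Treewidth}
The {\em size} of a 3-CNF formula is its total number of variables and clauses.
A tree decomposition of a formula means one of its primal graph, in which two variables are adjacent if they share a clause.

\begin{theorem}\label{thm:tw}
Given a 3-CNF formula of size $N \ge 4$ and a tree decomposition of width $w$, one can construct in polynomial time two graphs $G_1$ and $G_2$, each of which is losing if and only if the formula is satisfiable, such that
\[
\tau(G_1) = O\left(\frac{(w + \log N)\log N}{\log\log N}\right)
\quad\text{and}\quad
|V(G_2)| = O\left(\frac{w\log N}{\log\log N} + \sqrt{N}\log N\right).
\]
\end{theorem}
\begin{proof}
We may assume that no clause is empty.
In polynomial time, the decomposition can be turned into a binary one of depth $O(\log N)$ and width at most $4w+3$; see~\cite{Bod88} or~\cite[proof of Lemma~9]{PW18}.
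By adding empty bags, we make the tree a complete binary tree of depth $h = \Theta(\log N)$ whose root has an empty bag.
The root is numbered $0$, and the children of $u$ are $2u+1$ and $2u+2$.

For a variable $v$, let $\home(v)$ be the highest node whose bag contains $v$.
For a clause $C$, let $\home(C)$ be a node whose bag contains all variables of $C$.
Going down the tree, we give each variable $v$ a number $\slot(v) \in [4w+4]$ so that variables in a common bag have different slots.
A string $\alpha \in \{0,1\}^{4w+4}$ then assigns values to the variables of any one bag.

We define a rewriting game between a refuter, who starts, and a prover.
The state consists of a node $u$, two strings $\alpha_{\rm old}$ and $\alpha$, an {\em objection}, and an {\em item}.
The following four rounds are repeated $h$ times. Fields that are not mentioned stay unchanged.
\begin{enumerate}
\item The refuter replaces $u$ by one of its children and copies $\alpha$ to $\alpha_{\rm old}$.
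\item The prover chooses a new $\alpha$.
\item The refuter chooses the objection, which is a slot or a clause.
\item The prover chooses the item $z$, which is a variable or a clause. If the objection is a slot $j$ at which $\alpha$ and $\alpha_{\rm old}$ differ, then $z$ must be a variable with $\home(z) = u$ and $\slot(z) = j$. If the objection is a clause, then $z$ must be this clause, and $\alpha$ must satisfy $z$ in case $\home(z) = u$.
\end{enumerate}
The prover wins if and only if the fourth round can be played every time.

Given a satisfying assignment, the prover wins by writing the value of each variable $v$ into $\slot(v)$ upon reaching $\home(v)$, and changing nothing else.
Conversely, fix a winning strategy of the prover.
Let $\alpha_u$ be the string chosen at $u$ when the refuter walks to $u$ and objects to the first slot at all earlier nodes, and let $\alpha_0$ be the zero string.
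The prover can answer every objection at $u$.
Hence $\alpha_u$ satisfies the clauses with home $u$, and differs from the string of the parent only in slots of variables with home $u$.
It follows that the bit of $\alpha_u$ in $\slot(v)$ is the same for all nodes $u$ whose bag contains $v$.
These bits form a satisfying assignment.

The game has $t = 4h$ rounds and $k = O(w + \log N)$ state bits.
We use a lookup that reads the $s = \lceil \log N \rceil$ bits of the new item. It returns the type and home of the item and the slots and signs of its variables, which is $O(\log N)$ bits.
The rest of the rules consists of comparisons, additions, and a constant number of selections of a bit by its index, and takes $O(w + \log N)$ gates.
Lemma~\ref{lem:wom} and Theorem~\ref{thm:sim} give $G_1$, in which the complement of $R$ is a vertex cover.

To obtain $G_2$, we first replace the lookup by ordinary gates in the standard way (cf.~\cite{Dan96}).
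Split its $s$ input bits into two halves. For every value $x$ of the first half and every value $y$ of the second, let $\xi_x$ and $\eta_y$ be AND gates that recognize these values.
Any function $f$ of the $s$ bits equals $\bigvee_x (\xi_x \wedge \bigvee_{y : f(x,y) = 1} \eta_y)$, which takes $O(2^{s/2})$ gates.
The lookup therefore costs $O(\sqrt{N}\log N)$ gates, and now $R = \emptyset$.
\end{proof}

\begin{corollary}\label{cor:tw}
Consider 3-SAT on formulas of size $N$ given with a tree decomposition of width $w$.
\begin{enumerate}
\item If {\sc Node Kayles} can be solved in $2^{O(\tau(G))}n^{O(1)}$ time and polynomial space, then this problem can be solved in $2^{O(w\log N/\log\log N)}N^{O(1)}$ time and polynomial space.
\item If {\sc Node Kayles} can be solved in $2^{O(n)}$ time and polynomial space, then the same conclusion holds for all $w \ge \sqrt{N}\log N$.
\end{enumerate}
\end{corollary}
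\begin{proof}
For $w \le \log N$, the usual dynamic programming takes polynomial time.
Otherwise, we use $G_1$ for the first claim and $G_2$ for the second.
\end{proof}

%=====================================================
\section{An Unconditional Bound for Nimber-Based Solvers}\label{sec:solver}
An unconditional superpolynomial lower bound for all polynomial-space algorithms would separate P from PSPACE.
In this section, we prove a tight bound for algorithms that reason with the rules of Sprague-Grundy theory.

A {\em fact} is a statement $\nim(H) = h$ or $\nim(H) \ne h$, where $H$ is any graph, taken up to isomorphism.

\begin{definition}
A {\em derivation with memory $M$} maintains a table of at most $M$ facts, which is initially empty.
Each step adds one fact by one of the following rules, whose premises must be in the table, and may erase any facts.
\begin{itemize}
\item[D1] Derive $\nim(H) \ne h$ from $\nim(H - N[v]) = h$ for some vertex $v$, or from $\nim(H) = h'$ for some $h' \ne h$.
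\item[D2] Derive $\nim(H) = h$ from $\nim(H - N[v]) \ne h$ for all vertices $v$ and $\nim(H) \ne h'$ for all $h' < h$.
\item[D3] Derive any true fact about a graph with two or more components, without premises.
\end{itemize}
The derivation {\em solves} $G$ if it derives $\nim(G) = 0$ or $\nim(G) \ne 0$.
\end{definition}

Every derived fact is true. Rule D3 makes all nim-sums free.
The model covers the K-set algorithm of~\cite{BK02,BKT15,Kob20}, win-loss search with a transposition table, and search on sums of a position and a Nim heap~\cite{LV12}.
It does not restrict the order in which moves are examined or facts are erased.

\begin{theorem}\label{thm:solver}
Let $n$ be sufficiently large and $n^4 \le M \le 2^{n/2}$.
The maximum, over all graphs $G$ with at most $n$ vertices, of the least length of a derivation with memory $M$ that solves $G$ is $(n/\log M)^{\Theta(n)}$.
\end{theorem}

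We first describe the hard graph.
Let $d$ be a multiple of four and $B = [d] \times \{0,1\}$.
Let $\CF$ consist of the sets $S$ for which at most one pair $\{(i,0), (i,1)\}$ has exactly one element in $S$.
This family has a circuit in normal form with $O(d)$ gates, in which every element of $B$ is read by exactly one gate.
For each $j \in [2d]$, we add an unused gate that reads the first $j$ elements of $B$, so that the elements of $B$ have pairwise different fan-outs.
Let $G$ be the graph of Section~\ref{sec:sim} for this circuit. It has $O(d)$ vertices.

\begin{lemma}\label{lem:rigid}
The graphs $G_S$ with $S \subseteq B$ are connected and pairwise non-isomorphic.
\end{lemma}
\begin{proof}
A vertex outside $B$ is adjacent to all of $Z^*_{0,K}$ for at least nine of the ten classes $K$.
A vertex $b \in B \setminus S$ has exactly the six neighbors $W_b^0 \cup W_b^1$.
So $G_S$ is connected, and $B \setminus S$ is its set of vertices of degree six.

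Let $v \in W_b^a$ have class $K$.
The other vertices outside $B$ that are not adjacent to $v$ are the opposite end of its triple if $v$ is an end, the triples $Z_{j,K}$ of earlier times, the vertices of $A$ of earlier times, and one vertex of $Q$ for each gate that reads $b$.
All of them are present in $G_S$.
The minimum of their number over the six neighbors $v$ of $b$ is therefore the fan-out of $b$ plus a constant that is independent of $b$ and $S$.
Hence the isomorphism type of $G_S$ determines $B \setminus S$.
\end{proof}

For $I \subseteq [d]$ and $i \notin I$, let $H_I = G_{I \times \{0,1\}}$ and $H_{I,i} = H_I - N[(i,0)]$.
The position $I \times \{0,1\}$ of the subset game is losing, since the opponent can always complete the open pair.
So the fact $\nim(H_I) = 0$, which we call $P_I$, is true.
By \eqref{eq:moves}, the only winning move of $H_{I,i}$ is $(i,1)$, and it leads to $H_{I \cup \{i\}}$.
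We say that a fact {\em belongs to} $J \subseteq [d]$ if it is $P_J$ or concerns $H_{J \setminus \{i\}, i}$ for some $i \in J$.
By Lemma~\ref{lem:rigid}, a fact belongs to at most one set.

\begin{lemma}\label{lem:next}
Suppose that $P_I$ is derived during an interval of steps, and let $J = I \cup \{i\}$ with $i \notin I$.
If no fact in the table at the start of the interval belongs to $J$, then $P_J$ is also derived during the interval.
\end{lemma}
\begin{proof}
As $H_I$ is connected, $P_I$ is derived by D2, and $\nim(H_{I,i}) \ne 0$ is a premise.
Consider the first step of the interval that derives either this fact or a fact $\nim(H_{I,i}) = h$.
It does not use D3, as $H_{I,i}$ is connected.
It does not use D2, since then $h > 0$ and $\nim(H_{I,i}) \ne 0$ would be a premise.
So it derives $\nim(H_{I,i}) \ne 0$ by D1. By the choice of the step, the premise is $\nim(H_{I,i} - N[v]) = 0$ for some $v$.
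This premise is $P_J$, which was not in the table at the start.
\end{proof}

We now subdivide intervals repeatedly, as in time-space tradeoffs for pebbling~\cite{LT82}.
We use the edge-isoperimetric inequality for the hypercube~\cite{Har76}, by which any $\nu$ vertices span at most $\frac{1}{2}\nu\log\nu$ edges.

\begin{proof}[Proof of Theorem~\ref{thm:solver}]
For the upper bound, run the algorithm of Lemma~\ref{lem:table} on $\varphi(S) = \nim(G - S)$ with $r = 2n/\log M$.
Rules D1 and D2 derive the nimber of a graph from the nimbers of its options in at most $2n+1$ steps.
At most $n+1$ calls are active at a time, each holding at most $\sqrt{M}$ entries and $n$ answers.
Since $(n+1)(\sqrt{M} + n) + 2n + 1 \le M$, this is a derivation with memory $M$, and its length is $(n/\log M)^{O(n)}$.

For the lower bound, choose $d = \Theta(n)$ so that the graph $G = H_\emptyset$ above has at most $n$ vertices, and take a derivation with memory $M$ that solves it.
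It derives $P_\emptyset$. By Lemma~\ref{lem:next}, applied to the whole derivation, it derives all $2^d$ facts $P_I$.
Let $\lambda = \log(2M(d+1))$, so that $\lambda \le 2\log M$.
If $d < 6\lambda$, then $n/\log M = O(1)$ and the bound $2^d$ suffices. We thus assume $d \ge 6\lambda$.

Call an interval {\em $j$-rich} if it derives $P_I$ for at least $2M$ different sets $I$ of size $j$.
The whole derivation is $(d/4)$-rich, because $\binom{d}{d/4} \ge 4^{d/4} \ge 2M$.
We claim that, for $j < d/2$, every $j$-rich interval contains at least $d/(2\lambda)$ disjoint $(j+1)$-rich intervals.

Let $\CA$ be a family of exactly $2M$ sets that shows the interval to be $j$-rich, and let $\CA'$ be the family of all their supersets of size $j+1$.
The family $\CA \cup \CA'$ has $\nu \le 2M(d+1)$ members and spans $2M(d-j) \ge Md$ edges of the hypercube.
Hence $Md \le \nu\lambda/2$, and so $|\CA'| \ge 2M(d/\lambda - 1)$.
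The facts in the table at the start of the interval belong to at most $M$ sets.
By Lemma~\ref{lem:next}, the interval derives $P_J$ for at least $2M(d/\lambda - 3/2)$ sets $J \in \CA'$.
We cut the interval each time that $2M$ more of these facts have appeared for the first time.
This gives at least $\lfloor d/\lambda - 3/2 \rfloor \ge d/(2\lambda)$ disjoint $(j+1)$-rich intervals, as claimed.

Applying the claim for $j = d/4, \ldots, d/2 - 1$, we find at least $(d/(2\lambda))^{d/4}$ disjoint non-empty intervals.
Since $d/(2\lambda) \ge 3$ and $d/(2\lambda) = \Omega(n/\log M)$, this number is $(n/\log M)^{\Omega(n)}$.
\end{proof}

%=====================================================
\section{Concluding Remarks}\label{sec:concl}
We have shown that {\sc Node Kayles} can be solved in $r^{O(n)}$ time and $2^{n/r}n^{O(1)}$ space, with analogous bounds for vertex cover number, modular-width, and neighborhood diversity.
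For derivations by the Sprague-Grundy rules, the exponent is optimal up to a constant factor. In particular, such derivations can have length $2^{O(n)}$ on all graphs only with $2^{\Omega(n)}$ memory.
For general algorithms, $n^{o(n)}$ time is impossible in polynomial space unless the running time in Savitch's theorem can be improved.

None of our statements assumes the Exponential Time Hypothesis, whose refutation was announced in 2026~\cite{Cla26}; see also~\cite{KPSXZ26}.
That development does affect how Corollary~\ref{cor:tradeoff} should be read. When $r$ grows very slowly, a path of length $2^t$ is described by a circuit of barely superlinear size, and the corollary is then weak evidence of hardness.
Corollary~\ref{cor:savitch} concerns paths of exponential length, to which this objection does not apply.

Two questions remain.
Our constants in the exponent are far apart, and it would be good to know the best constant $c$ in a bound $n^{cn}$ for derivations with polynomial memory.
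Also, our graphs are dense, since the guards must be able to end the game at once. We do not know whether {\sc Node Kayles} on graphs of bounded degree can be solved in $2^{O(n)}$ time and polynomial space.

\begin{thebibliography}{99}

\bibitem{ACLPT14}
Eric Allender, Shiteng Chen, Tiancheng Lou, Periklis~A. Papakonstantinou, and Bangsheng Tang.
\newblock Width-parametrized {SAT}: Time-space tradeoffs.
\newblock {\em Theory Comput.}, 10:297--339, 2014.

\bibitem{BBRS98}
Greg Barnes, Jonathan~F. Buss, Walter~L. Ruzzo, and Baruch Schieber.
\newblock A sublinear space, polynomial time algorithm for directed $s$-$t$ connectivity.
\newblock {\em SIAM J. Comput.}, 27(5):1273--1282, 1998.

\bibitem{Bod88}
Hans~L. Bodlaender.
\newblock {NC}-algorithms for graphs with small treewidth.
\newblock In {\em WG 1988}, volume 344 of {\em Lecture Notes in Computer Science}, pages 1--10. Springer, 1989.

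\bibitem{BFKKT12}
Hans~L. Bodlaender, Fedor~V. Fomin, Arie M. C.~A. Koster, Dieter Kratsch, and Dimitrios~M. Thilikos.
\newblock A note on exact algorithms for vertex ordering problems on graphs.
\newblock {\em Theory Comput. Syst.}, 50(3):420--432, 2012.

\bibitem{BK02}
Hans~L. Bodlaender and Dieter Kratsch.
\newblock Kayles and nimbers.
\newblock {\em J. Algorithms}, 43(1):106--119, 2002.

\bibitem{BKT15}
Hans~L. Bodlaender, Dieter Kratsch, and Sjoerd~T. Timmer.
\newblock Exact algorithms for {K}ayles.
\newblock {\em Theor. Comput. Sci.}, 562:165--176, 2015.

\bibitem{Bon26}
\'Edouard Bonnet.
\newblock Arc {K}ayles is {PSPACE}-complete.
\newblock arXiv:2609.23777, 2026.

\bibitem{CKS81}
Ashok~K. Chandra, Dexter~C. Kozen, and Larry~J. Stockmeyer.
\newblock Alternation.
\newblock {\em J. ACM}, 28(1):114--133, 1981.

\bibitem{Cla26}
Claude (Anthropic).
\newblock A $2^{o(n)}$ time algorithm for 3-{SAT}.
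\newblock Preprint, hexagon:2610.00577, 2026.

\bibitem{Con76}
John~H. Conway.
\newblock {\em On Numbers and Games}.
\newblock A K Peters, second edition, 2001.

\bibitem{Dan96}
Vlado Dan\v{c}\'{\i}k.
\newblock Complexity of {B}oolean functions over bases with unbounded fan-in gates.
\newblock {\em Inf. Process. Lett.}, 57(1):31--34, 1996.

\bibitem{EPA99}
Jeff Edmonds, Chung~Keung Poon, and Dimitris Achlioptas.
\newblock Tight lower bounds for $st$-connectivity on the {NNJAG} model.
\newblock {\em SIAM J. Comput.}, 28(6):2257--2284, 1999.

\bibitem{GS87}
Yuri Gurevich and Saharon Shelah.
\newblock Expected computation time for {H}amiltonian path problem.
\newblock {\em SIAM J. Comput.}, 16(3):486--502, 1987.

\bibitem{Har76}
Sergiu Hart.
\newblock A note on the edges of the $n$-cube.
\newblock {\em Discrete Math.}, 14(2):157--163, 1976.

\bibitem{Kob20}
Yasuaki Kobayashi.
\newblock On structural parameterizations of {N}ode {K}ayles.
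\newblock arXiv:2003.11775, 2020.

\bibitem{KPSXZ26}
Madhumita Kundu, Fahad Panolan, Saket Saurabh, Jie Xue, and Meirav Zehavi.
\newblock After {ETH}: Foundations of subexponential parameterized algorithms.
\newblock arXiv:2612.03668, 2026.

\bibitem{LV12}
Julien Lemoine and Simon Viennot.
\newblock Nimbers are inevitable.
\newblock {\em Theor. Comput. Sci.}, 462:70--79, 2012.

\bibitem{LT82}
Thomas Lengauer and Robert~E. Tarjan.
\newblock Asymptotically tight bounds on time-space trade-offs in a pebble game.
\newblock {\em J. ACM}, 29(4):1087--1130, 1982.

\bibitem{MS94}
Ross~M. McConnell and Jeremy~P. Spinrad.
\newblock Linear-time modular decomposition and efficient transitive orientation of comparability graphs.
\newblock In {\em SODA}, pages 536--545, 1994.

\bibitem{PW18}
Micha{\l} Pilipczuk and Marcin Wrochna.
\newblock On space efficiency of algorithms working on structural decompositions of graphs.
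\newblock {\em ACM Trans. Comput. Theory}, 9(4):18:1--18:36, 2018. Numbering as in arXiv:1509.05896.

\bibitem{RS82}
Ronald~L. Rivest and Adi Shamir.
\newblock How to reuse a ``write-once'' memory.
\newblock {\em Inf. Control}, 55(1--3):1--19, 1982.

\bibitem{Sav70}
Walter~J. Savitch.
\newblock Relationships between nondeterministic and deterministic tape complexities.
\newblock {\em J. Comput. Syst. Sci.}, 4(2):177--192, 1970.

\bibitem{Sch78}
Thomas~J. Schaefer.
\newblock On the complexity of some two-person perfect-information games.
\newblock {\em J. Comput. Syst. Sci.}, 16(2):185--225, 1978.

\end{thebibliography}

\end{document}
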